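# The Exact Convergence Rate of the Policy Gradient Primal-Dual Method for Safe Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. We determine the worst-case convergence rate of the sampled natural policy gradient primal-dual method, up to logarithmic factors, as a function of the number of iterations, the batch size and both step sizes.

   **Context:** Ding et al. (2020, 2022) proved upper bounds for exact gradients, and for sampled gradients with small step sizes.

2. With a constant primal step size, a dual step size of order $T^{-1/2}$ and a fixed batch size, the rate is $T^{-1/6}$. Sampling noise makes the policy persistently over-conservative. A loss of this kind occurs under every nonnegative multiplier rule that regularly restores safety.

   **Context:** Liu, Kline and Wei (2026) state the rate $T^{-1/2}$ for these parameters. Our results refute that bound and give the correct one.

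## Abstract

Safe Reinforcement Learning from Human Feedback (Safe RLHF) optimizes helpfulness while a Lagrange multiplier enforces harmlessness. With exact gradients, the natural policy gradient primal-dual method converges at rate $T^{-1/2}$ using a constant primal step size. We ask what happens when each gradient is estimated from human feedback on $N$ rounds of sampled trajectories. For every primal step size $\eta_1>0$ and dual step size $\eta_2\in(0,1]$, we show that the worst-case error is, up to logarithmic factors and the bias of the feedback,

$$
\frac1{\eta T}+\eta+\frac{\eta_2}{N}+\min\Big\{\frac{\eta_1}{N},\Big(\frac{\eta_2}{N}\Big)^{1/3}\Big\},\qquad \eta=\min\{\eta_1,\eta_2\},
$$

whenever this quantity is at most one. In particular, the method can converge with one round per iteration however large the primal step is. At the standard step sizes, however, its rate falls from $T^{-1/2}$ to $T^{-1/6}$. The upper bound rests on a policy improvement inequality over windows of iterations. The lower bounds need only four states and two actions.

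## 1 Introduction

A language model should be helpful and harmless, and these goals compete. Dai et al. (2023) collect separate human judgments for the two goals and combine them through a Lagrange multiplier. The natural mathematical model is a constrained Markov decision process (CMDP). Its standard provable policy optimization algorithm is the natural policy gradient primal-dual method (NPG-PD) of Ding et al. (2020).

An attractive property of NPG-PD is that its primal step size need not be small. With exact gradients, a constant primal step and a dual step of order $T^{-1/2}$ give a dimension-free $T^{-1/2}$ rate. Liu, Kline and Wei (2026) adapt the method to human feedback and call the result NPGPD-HF. They keep these step sizes and state the same rate, up to bias terms, for any number $N$ of sampled rounds per iteration. This would be valuable, since every round has to be read by people.

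Their argument has a gap. In their Lemma E.3, a bound on the *bias* of the advantage estimate is applied to its error averaged under the *next* policy. That policy is computed from the same estimate, so the zero-mean part of the error does not cancel. The usual stochastic mirror descent bound does not close the gap, because it does not tend to zero at a constant step size. It is therefore unclear whether the method converges at all, and how many trajectories it needs.

**Summary of contribution:** We answer both questions for all step sizes and batch sizes.

- Theorem 3.1 gives an upper bound that depends only logarithmically on the numbers of states and actions. Its noise term saturates as the primal step grows.
- Theorem 4.1 shows that this noise term is a real error floor. On a small CMDP, every iterate is on average safer and less helpful than the optimal policy.
- Theorem 4.2 gives an error floor for arbitrary nonnegative multiplier rules that regularly restore safety.
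- Theorem 4.3 matches every term of the upper bound. In particular, no choice of step sizes improves the exponent $1/2$, even with exact gradients.

As a consequence, accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ rounds with a primal step of order $\varepsilon$. It costs about $\varepsilon^{-3}$ rounds with a constant primal step, and about $\varepsilon^{-4}$ rounds with a nearly greedy one.

## 2 Preliminary

**Infinite Horizon Discounted CMDP:** A CMDP $(S,A,P,r,g,b,\gamma,\rho)$ has finite state and action sets, a transition kernel $P$, a threshold $b$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. The reward $r$ and the utility $g$ map $S\times A$ to $[0,1]$. Put
$$h=\frac1{1-\gamma},\qquad \iota=\log(2|S||A|).$$

For $f:S\times A\to\mathbb R$ and a stationary policy $\pi$, let $V_f^\pi$ and $A_f^\pi$ be the value and advantage functions, and let $P_\pi$ be the state transition matrix. For $x\in\mathbb R^{S\times A}$, let $\langle\pi,x\rangle\in\mathbb R^S$ have entries $\sum_a\pi(a|s)x(s,a)$. Inequalities between vectors are entrywise. The performance difference identity (Kakade and Langford, 2002) is
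$$
V_f^{\pi'}-V_f^{\pi}=(I-\gamma P_{\pi'})^{-1}\langle\pi',A_f^\pi\rangle. \tag{1}
$$

**Human Feedback:** We use the model of Liu et al. (2026). Fix a trajectory length $H\ge1$, put $G=\sum_{t=0}^H\gamma^t$, and assume $0\le b\le G$. For $\diamond\in\{r,g\}$, let $R_\diamond(\tau)=\sum_{t=0}^H\gamma^t\diamond(s_t,a_t)$.

An evaluator prefers $\tau$ to $\tau'$ under criterion $\diamond$ with probability $\sigma_\diamond(R_\diamond(\tau)-R_\diamond(\tau'))$. An evaluator calls $\tau$ harmless with probability $\sigma_c(R_g(\tau)-b)$. Answers are independent given the trajectories.

**Assumption 2.1.** The links $\sigma_r,\sigma_g,\sigma_c:[-G,G]\to[0,1]$ are known, continuous and strictly increasing, and their inverses are $L$-Lipschitz.

**Problem Formulation:** The goal is to maximize $V_r^\pi(\rho)$ subject to $V_g^\pi(\rho)\ge b$. Let $\pi^\star$ be a solution, with value $V^\star$. The multiplier is kept in $[0,\bar\lambda]$, where $\bar\lambda\ge2$.

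**Assumption 2.2.** The problem is feasible, and some $\lambda^\star\in[0,\bar\lambda/2]$ satisfies
$$V_r^\pi(\rho)+\lambda^\star\big(V_g^\pi(\rho)-b\big)\le V^\star\quad\text{for all }\pi.$$

Slater's condition with margin $\xi$ implies Assumption 2.2 for the usual choice $\bar\lambda=2h/\xi$ (Ding et al., 2022, Lemma 3).

For iterates $\pi_0,\pi_1,\dots$, we measure the larger of the cumulative optimality gap and the cumulative constraint violation:
$$
\mathrm{Err}_T=\frac1T\max_{T'\le T}\max\Big\{\mathbb E\sum_{t<T'}\big(V^\star-V_r^{\pi_t}(\rho)\big),\ \mathbb E\sum_{t<T'}\big(b-V_g^{\pi_t}(\rho)\big)\Big\}.
$$

Positive constants $c,C$, and the constants hidden in $\lesssim$ and $\asymp$, depend only on $\gamma$ and $\bar\lambda$.

## 3 NPGPD-HF: Convergence for All Step Sizes

### 3.1 Algorithm

We recall NPGPD-HF. The *panel estimate* of a query with link $\sigma$ is obtained by asking $M$ evaluators, clipping the fraction of positive answers to $[\sigma(-G),\sigma(G)]$, and applying $\sigma^{-1}$.

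Start from $\theta_0=0$ and $\lambda_0=0$, and let $\pi_t(a|s)\propto\exp\theta_t(s,a)$. Iteration $t$ has three steps.

**Step 1: Collect trajectories.** Run $N$ independent rounds under $\pi_t$. Each round samples a trajectory $\tau(s)$ from every state, a trajectory $\tau(s,a)$ from every state-action pair, and one trajectory from $\rho$.

**Step 2: Collect feedback.** Let $\hat A_{\diamond,t}(s,a)$ be the average over rounds of the panel estimates for $\tau(s,a)$ against $\tau(s)$ under criterion $\diamond$. Let $\hat c_t$ be the average of the harmlessness panel estimates for the trajectories from $\rho$.

**Step 3: Update both variables.** With $\alpha=\eta_1h$ and $\hat A_t=\hat A_{r,t}+\lambda_t\hat A_{g,t}$, set
$$
\theta_{t+1}=\theta_t+\alpha\hat A_t,\qquad \lambda_{t+1}=\mathcal P_{[0,\bar\lambda]}(\lambda_t-\eta_2\hat c_t).
$$

We allow $M=\infty$ or $N=\infty$, meaning that the corresponding average is replaced by its conditional mean. Exact NPG-PD is the case $M=N=H=\infty$.

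### 3.2 Analysis

Throughout, $\eta_1>0$, $\eta_2\in(0,1]$ and $\eta=\min\{\eta_1,\eta_2\}$. Define
$$
\Delta=\min\Big\{\frac{\eta_1}N,\Big(\frac{\eta_2}N\Big)^{1/3}\Big\},\qquad \beta=\frac{L}{2\sqrt M}+h\gamma^{H+1},
$$
and
$$
\mathcal R=\underbrace{\frac1{\eta T}}_{\text{initialization}}+\underbrace{\eta}_{\text{discretization}}+\underbrace{\frac{\eta_2}N}_{\text{dual noise}}+\underbrace{\Delta}_{\text{primal noise}}.
$$

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, for all $T,N,M,H,\eta_1,\eta_2$, the iterates of NPGPD-HF satisfy
$$\mathrm{Err}_T\le C(\iota\,\mathcal R+\beta).$$

The proof is in Appendix C.

**Insights:** The term $\eta_1/N$ is the familiar price of noise in mirror descent. The theorem says that this price is capped by $(\eta_2/N)^{1/3}$, which involves only the *dual* step size.

A single noisy update can make the policy much worse. Even so, the current policy cannot be much worse than the *average* of its last $w$ predecessors. Over such a window the noise averages to about $(Nw)^{-1/2}$, while the multiplier moves by $O(\eta_2w)$. Balancing the two gives the cube root.

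## 4 Matching Lower Bounds

### 4.1 Construction

All lower bounds use one family of CMDPs. It has states $s_0,s_r,s_g,\bot$ and actions *safe* and *risky*. Its parameters are $v\in(0,1]$, $p^\star\in[0,1)$, $\omega\in\{0,1\}$ and two probabilities $q>0$ and $q'\ge0$.

| State and action | $r$ | $g$ | Next state |
|---|---|---|---|
| $s_0$, safe | $\omega\gamma/2$ | $1$ | $\bot$ |
| $s_0$, risky | $v$ | $0$ | $s_r$ or $\bot$, equally likely |
| $s_r$, either | $\omega$ | $0$ | $\bot$ |
| $s_g$, either | $0$ | $1$ | $\bot$ |
| $\bot$, either | $0$ | $0$ | $\bot$ |

Set $\rho(s_0)=q$, $\rho(s_g)=q'$, $\rho(\bot)=1-q-q'$ and $b=qp^\star+q'$. A policy with $\pi(\text{safe}|s_0)=p$ has
$$
V^\star-V_r^\pi(\rho)=qv(p-p^\star),\qquad b-V_g^\pi(\rho)=q(p^\star-p). \tag{2}
$$
Assumption 2.2 holds with $\lambda^\star=v$. Truncation at $H\ge1$ causes no error.

Let $X_t=(\theta_t(s_0,\text{safe})-\theta_t(s_0,\text{risky}))/\alpha$, so that the safe action has probability $p_t=1/(1+e^{-\alpha X_t})$. When $M=\infty$, the common baseline $\tau(s_0)$ cancels and
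$$
X_{t+1}=X_t+\lambda_t-v+\omega\nu_t,\qquad \hat c_t\sim\tfrac1N\mathrm{Bin}(N,qp_t+q')-b. \tag{3}
$$
The $\nu_t$ are i.i.d., and each is $\gamma/2$ times an average of $N$ independent uniform signs. Their standard deviation is $\varsigma=\gamma/(2\sqrt N)$.

Write $\mathcal M_v$ for the instance with $\omega=q=1$, $q'=0$ and $b=p^\star=1/64$. It satisfies Slater's condition with margin $63/64$.

### 4.2 Analysis

**Theorem 4.1 (Noise makes the policy over-conservative).** Let $N<\infty$ and $\eta_2\le N^{-1/2}$. There is $v\asymp\Delta$, depending only on $\gamma,\eta_1,\eta_2,N$, with the following property. For any links satisfying Assumption 2.1 and any $M\ge CL^2\Delta^{-2}\log(2NT)$, NPGPD-HF on $\mathcal M_v$ has
$$
\mathbb E V_g^{\pi_t}(\rho)\ge2b\quad\text{and}\quad\mathbb E\big[V^\star-V_r^{\pi_t}(\rho)\big]\ge c\Delta\qquad\text{for every }t\le T.
$$

The proof is in Appendix D.

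Take the step sizes of Liu et al. (2026), namely $\eta_1=2\log|A|$ and $\eta_2=(1-\gamma)/\sqrt T$. Let $N=1$, $M\asymp T\log T$, and $H\asymp\log T$ with $\gamma^H\le T^{-1/2}$. For large $T$, Theorem 4.1 gives an optimality gap of at least $cT^{-1/6}$.

This contradicts the bound derived for their Theorem 3.1 and Corollary 3.1, whose constant depends only on $\gamma,\xi,L$. Our instance depends on $T$ through $\eta_2$. We therefore do not exclude a $T^{-1/2}$ rate with an instance-dependent constant.

**Insights:** Informally, $X_t$ is a random walk pushed by two unequal forces. When the policy is unsafe, the multiplier grows and brings it back within about $w=(N\eta_2^2)^{-1/3}$ iterations. When the policy is too safe, the multiplier stops at zero, and only the helpfulness advantage $v$ pulls it down. If $v$ is below the noise level $(Nw)^{-1/2}=(\eta_2/N)^{1/3}$, the walk lingers on the safe side.

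A related loss occurs however the multiplier is computed.

**Theorem 4.2 (Arbitrary multiplier rules).** Let $M=\infty$ and $N<\infty$, and let $w\ge1$ be an integer. There is $v$ with the following property. Run the primal update on $\mathcal M_v$ with arbitrary random multipliers $\lambda_t\ge0$. Suppose that for every large $u$, with probability at least $63/64$, one of $\pi_{u-w+1},\dots,\pi_u$ has utility value at least $b/2$. Then
$$
\liminf_{t\to\infty}\mathbb E\big[V^\star-V_r^{\pi_t}(\rho)\big]\ge c\min\Big\{\frac{\eta_1}N,\frac1{\sqrt{Nw}}\Big\}.
$$

The proof is also in Appendix D. Taking $w=1$ shows that, with $\eta_1$ and $N$ fixed, no nonnegative multiplier rule makes the iterates both asymptotically feasible and asymptotically optimal. This holds even if the rule knows the CMDP.

**Theorem 4.3 (Every term is necessary).** Let $M=\infty$. For all $T,N,\eta_1,\eta_2$, some CMDP of Section 4.1 has
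$$\mathrm{Err}_T\ge\frac{c\,\min\{1,\mathcal R\}}{\log(2T)}.$$

The proof is in Appendix E. It uses the maximum over $T'$ in the definition of $\mathrm{Err}_T$ only for the term $1/(\eta_2T)$.

**Corollary 4.1.** Up to logarithmic factors and the bias $\beta$, NPGPD-HF has the following worst-case rates.

| Step sizes | Batch size | Rate |
|---|---|---|
| $\eta_1\asymp1$, $\eta_2\asymp T^{-1/2}$ | fixed | $T^{-1/6}$ |
| $\eta_1\asymp1$, $\eta_2\asymp T^{-1/2}$ | any $N$ | $T^{-1/2}+\min\{N^{-1},N^{-1/3}T^{-1/6}\}$ |
| $\eta_1\ge1$, best $\eta_2$ (of order $T^{-3/4}$) | fixed | $T^{-1/4}$ |
| best pair, such as $\eta_1=\eta_2=T^{-1/2}$ | any $N\le\infty$ | $T^{-1/2}$ |

Moreover, let $\varepsilon\in(0,1]$ and fix $\eta_1\ge\varepsilon$. The least total number of rounds $NT$ for which $\mathcal R=O(\varepsilon)$ is of order
$$\min\{\eta_1\varepsilon^{-3},\ \varepsilon^{-4}\}.$$

*Proof.* The table follows by substituting into $\mathcal R$ and applying Theorems 3.1 and 4.3.

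If $\mathcal R\le\varepsilon$, then $\eta\le\varepsilon$ and $T\ge1/(\eta\varepsilon)\ge\max\{\varepsilon^{-2},1/(\eta_2\varepsilon)\}$. Also $N\ge\eta_1/\varepsilon$ or $N\ge\eta_2/\varepsilon^3$. Multiplying gives the lower bound on $NT$.

Conversely, $\eta_2=\varepsilon$, $T=\lceil\varepsilon^{-2}\rceil$ and $N=\lceil\min\{\eta_1/\varepsilon,\varepsilon^{-2}\}\rceil$ give $\mathcal R\le4\varepsilon$. ∎

Thus the step sizes of Liu et al. (2026) attain the rate $T^{-1/2}$ precisely when $N$ is at least of order $\sqrt T$.

## 5 Conclusion

We characterized the worst-case rate of NPGPD-HF in the number of iterations, the batch size and both step sizes. Large primal steps still permit convergence, but they increase the number of trajectories that people must judge by a polynomial factor. In our examples, the loss appears as unnecessary caution.

We have not optimized the dependence on $\gamma$ and $\bar\lambda$, and we do not claim that the bias $\beta$ is tight. Two questions remain open. One is the instance-dependent rate. The other is the rate of dual updates that remember past over-satisfaction of the constraint.

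## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.
- A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
- W. Chen, X. Huang, D. Ding, S. Paternain. Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561, 2026.
- J. Dai et al. Safe RLHF: Safe reinforcement learning from human feedback. arXiv:2310.12773, 2023.
- D. Ding, K. Zhang, T. Başar, M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. *NeurIPS*, 2020.
- D. Ding, K. Zhang, J. Duan, T. Başar, M. Jovanović. Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs. arXiv:2206.02346, 2022.
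- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Q. Liu, A. Kline, E. Wei. Policy gradient primal-dual method for safe reinforcement learning from human feedback. arXiv:2604.19024, 2026.
- M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.
- P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- A. Stooke, J. Achiam, P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*, 2020.
- J. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR*, 2002.
- S. Vaswani, L. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.
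- N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.
- S. Zeng, T. Doan, J. Romberg. Finite-time complexity of online primal-dual natural actor-critic algorithm for constrained Markov decision processes. arXiv:2110.11383, 2021.
- Q. Zhang, L. Ying. Zeroth-order policy gradient for reinforcement learning from human feedback without reward inference. arXiv:2409.17401, 2024.

# Supplementary Materials

## A Related work

**RLHF.** Estimating return differences by inverting the link is due to Zhang and Ying (2024). The algorithm and feedback model studied here are those of Liu et al. (2026). Chen et al. (2026) analyze a zeroth-order method that also keeps the training policies feasible.

**Constrained Markov Decision Process.** The sample-based guarantee of Ding et al. (2022) uses $\eta_1=\eta_2=T^{-1/2}$. Zeng et al. (2021) prove upper bounds for an online actor-critic variant, and Lu et al. (2026) obtain last-iterate guarantees through regularization. Vaswani et al. (2022) study the minimax sample complexity over all algorithms, which is a different question from the rate of a given algorithm. Stooke et al. (2020) document oscillations of Lagrangian methods in practice. We know of no earlier matching bounds for NPG-PD across step sizes.

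**Techniques.** Treating each state as an experts problem goes back to Even-Dar et al. (2009). With exact gradients and a window of length one, Lemma B.2 is the improvement lemma of Agarwal et al. (2021) and Ding et al. (2020).

Comparing a greedy policy with an average of past values appears in the asymptotic analysis of Tsitsiklis (2002). Vieillard et al. (2020) show that errors average out in KL-regularized value iteration. Barua and Khodadadian (2026) analyze sampled unconstrained natural policy gradient with small steps.

The energy in Appendix E is the standard one for zero-sum learning dynamics. It is conserved in continuous time (Mertikopoulos et al., 2018) and grows in discrete time (Bailey and Piliouras, 2018).

## B Supporting Lemmas

Put
$$
f_t=r+\lambda_tg,\quad V_t=V^{\pi_t}_{f_t},\quad A_t=A^{\pi_t}_{f_t},\quad c_t=V_g^{\pi_t}(\rho)-b,\quad B=(1+\bar\lambda)h.
$$
Then $0\le V_t\le B$ and $\langle\pi_t,A_t\rangle=0$. Let $\mathcal F_t$ be the history before iteration $t$. Write
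$$\hat A_t=A_t+D_t+Z_t,\qquad \hat c_t=c_t+d_t+\zeta_t,$$
where $D_t,d_t$ are $\mathcal F_t$-measurable and $Z_t,\zeta_t$ have conditional mean zero.

**Lemma B.1.** We have $\|\hat A_t\|_\infty\le B$, $|\hat c_t|\le h$, $\|D_t\|_\infty\le(1+\bar\lambda)\beta$ and $|d_t|\le\beta$. Moreover $\mathbb E\zeta_t^2\le h^2/N$ and $\mathbb E\|Z_t\|_\infty^2\lesssim\iota/N$. For $u<t$,
$$
\mathbb E\Big\|\sum_{k=u}^{t-1}Z_k\Big\|_\infty+\mathbb E\Big\|\sum_{k=u}^{t-1}\langle\pi_k,Z_k\rangle\Big\|_\infty\lesssim\sqrt{\frac{(t-u)\iota}N}.
$$

*Proof.* A panel estimate lies in $[-G,G]$. Its distance from the true argument of the link is at most $L$ times the error of the empirical frequency. That error has mean absolute value at most $1/(2\sqrt M)$. Each discarded tail of a return lies in $[0,h\gamma^{H+1}]$. This proves the first four bounds.

Given $\mathcal F_t$, the rounds are i.i.d., which gives the bound on $\mathbb E\zeta_t^2$. By Hoeffding's lemma, every entry of $Z_t$ and of $\langle\pi_t,Z_t\rangle$ is conditionally sub-Gaussian with variance proxy $B^2/N$. A sum over $t-u$ iterations therefore has proxy $(t-u)B^2/N$. The remaining claims are the standard moment bounds for a maximum of sub-Gaussian variables. ∎

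Define the vectors $\Psi_t,\ell_t\in\mathbb R^S$ by
$$
\Psi_t(s)=\frac1\alpha\log\Big(\frac1{|A|}\sum_ae^{\theta_t(s,a)}\Big),\qquad \ell_t=\frac1\alpha\mathrm{KL}(\pi_t\|\pi_{t+1})\ge0,
$$
where KL is taken state by state. Since $\log(\pi_t/\pi_u)=\theta_t-\theta_u-\alpha(\Psi_t-\Psi_u)$, we have
$$
\Psi_{t+1}-\Psi_t=\ell_t+\langle\pi_t,\hat A_t\rangle,\qquad
\Big\langle\pi_t,\sum_{k=u}^{t-1}\hat A_k\Big\rangle=\Psi_t-\Psi_u+\frac{\mathrm{KL}(\pi_t\|\pi_u)}\alpha. \tag{4}
$$

**Lemma B.2 (Improvement over a window).** For $u<t$, let
$$
\Gamma_{u,t}=\max_s\Big[\sum_{k=u}^{t-1}\langle\pi_t-\pi_k,Z_k\rangle(s)-\frac{\mathrm{KL}(\pi_t\|\pi_u)(s)}\alpha\Big]_+.
$$
Then, on every sample path,
$$
\sum_{k=u}^{t-1}\ell_k\le\sum_{k=u}^{t-1}(V_t-V_k)+h^2\eta_2(t-u)^2+h\Gamma_{u,t}+2B\beta(t-u).
$$
Furthermore $\mathbb E\Gamma_{u,t}\lesssim\sqrt{(t-u)\iota/N}$ and $\mathbb E\Gamma_{t-1,t}\lesssim\iota\eta_1/N$.

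*Proof.* All sums run over $u\le k<t$. By (4) and $\langle\pi_k,A_k\rangle=0$,
$$
\Big\langle\pi_t,\sum A_k\Big\rangle=\sum\ell_k+\frac{\mathrm{KL}(\pi_t\|\pi_u)}\alpha-\sum\langle\pi_t-\pi_k,Z_k+D_k\rangle.
$$
The right side is at least $\sum\ell_k-\Gamma_{u,t}-2(1+\bar\lambda)\beta(t-u)$.

Apply $(I-\gamma P_{\pi_t})^{-1}$. This matrix dominates $I$ entrywise and has row sums $h$. Since $\ell_k\ge0$, identity (1) gives
$$
\sum\big(V_{f_k}^{\pi_t}-V_k\big)\ge\sum\ell_k-h\Gamma_{u,t}-2B\beta(t-u).
$$
Also $V^{\pi_t}_{f_k}\le V_t+h|\lambda_k-\lambda_t|\le V_t+h^2\eta_2(t-u)$. This proves the pathwise inequality.

For the first moment bound, drop the KL term, use $\langle\pi_t,\sum Z_k\rangle\le\|\sum Z_k\|_\infty$, and apply Lemma B.1. No independence between $\pi_t$ and the noise is needed. For the second, Pinsker's inequality gives
$$
\Gamma_{t-1,t}\le\max_{x\ge0}\Big(x\|Z_{t-1}\|_\infty-\frac{x^2}{2\alpha}\Big)=\frac\alpha2\|Z_{t-1}\|_\infty^2.\qquad∎
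$$

**Lemma B.3.** If $\eta_2T\ge1$ and $\iota\eta_2\le N$, then for every state $s$,
$$\frac1T\mathbb E\sum_{k<T}\ell_k(s)\lesssim\eta+\iota\Delta+\beta.$$

*Proof.* Fix an integer $1\le w\le T$, and for the analysis let the algorithm continue past time $T$. Sum Lemma B.2 over $t=1,\dots,T+w-1$, with $u=(t-w)_+$.

Each $\ell_k$ with $k<T$ occurs $w$ times on the left, and the other terms on the left are nonnegative. The value differences telescope:
$$
\sum_{i=1}^w\sum_{t=i}^{T+w-1}(V_t-V_{t-i})\le\sum_{i=1}^wiB\le w^2B.
$$
There are at most $2T$ windows. Dividing by $wT$ and using $1/T\le\eta_2$, we get
$$
\frac1T\mathbb E\sum_{k<T}\ell_k(s)\lesssim\eta_2w+\frac1w\max_t\mathbb E\Gamma_{(t-w)_+,t}+\beta.
$$

For $w=1$, the right side is $\lesssim\eta_2+\iota\eta_1/N+\beta$.

Next take $w=\max\{1,\lceil(\iota/(N\eta_2^2))^{1/3}\rceil\}$, which is at most $T$ by the hypotheses. The right side is then $\lesssim\eta_2+(\iota\eta_2/N)^{1/3}+\beta$.

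Together these give the bound $\eta_2+\iota\Delta+\beta$, which proves the lemma when $\eta=\eta_2$. When $\eta=\eta_1$, use instead Hoeffding's lemma:
$$\ell_k=\alpha^{-1}\log\langle\pi_k,e^{\alpha\hat A_k}\rangle-\langle\pi_k,\hat A_k\rangle\le\alpha B^2/2.\qquad∎$$

The lower bounds use three standard facts.

**Lemma B.4.**

(a) A positive multiple of a sum of independent uniform signs is at least half its standard deviation with probability at least $3/32$.

(b) Let $S_n$ be a random walk with i.i.d. centered sub-Gaussian steps of variance proxy $\varsigma^2$. For $\mu,z>0$, we have $\mathbb P(\exists n:S_n-\mu n/2\ge z)\le e^{-\mu z/\varsigma^2}$.

(c) For i.i.d. $Y_i\ge0$ and $a>0$, we have $\mathbb P(\exists n:Y_1+\dots+Y_n>an)\le\mathbb EY_1/a$.

*Proof.* For (a), such a sum $U$ has $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(U^2\ge\mathbb EU^2/4)\ge3/16$, and $U$ is symmetric. Part (b) is Ville's inequality for the supermartingale $\exp(\mu(S_n-\mu n/2)/\varsigma^2)$. Part (c) is Doob's inequality for the reverse martingale of sample means. ∎

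## C Proof of Theorem 3.1

If $\eta_2T<1$ or $\iota\eta_2>N$, then $\iota\mathcal R\ge\log2$, and the claim follows from $\mathrm{Err}_T\le h$. So assume that Lemma B.3 applies. Fix $T'\le T$. All sums below run over $t<T'$.

**We first bound the primal regret.** We have $\sum\langle\pi^\star,\hat A_t\rangle\le\Psi_{T'}+\alpha^{-1}\log|A|$ and $\Psi_0=0$. By (4),
$$\sum\langle\pi^\star-\pi_t,\hat A_t\rangle\le\alpha^{-1}\log|A|+\sum\ell_t.$$
Both $\pi^\star$ and $\pi_t$ are $\mathcal F_t$-measurable, so $Z_t$ drops out in expectation. Apply the deterministic matrix $(I-\gamma P_{\pi^\star})^{-1}$ and use (1) and Lemmas B.1 and B.3. This gives
$$
\mathbb E\sum\big(V_{f_t}^{\pi^\star}(\rho)-V_t(\rho)\big)\lesssim\frac\iota{\eta_1}+T(\eta+\iota\Delta+\beta). \tag{5}
$$

**We then bound the dual regret.** Fix $\lambda\in[0,\bar\lambda]$. The projection satisfies
$$2\eta_2(\lambda_{t+1}-\lambda)\hat c_t\le(\lambda_t-\lambda)^2-(\lambda_{t+1}-\lambda)^2-(\lambda_{t+1}-\lambda_t)^2.$$
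Hence
$$
\sum(\lambda_t-\lambda)\hat c_t\le\frac{\bar\lambda^2}{2\eta_2}+\sum\Big[(\lambda_t-\lambda_{t+1})\hat c_t-\frac{(\lambda_{t+1}-\lambda_t)^2}{2\eta_2}\Big].
$$
Each bracket is at most $\eta_2h^2/2$. We use this bound when $\eta=\eta_2$.

When $\eta=\eta_1$, we bound the bracket by $(\lambda_t-\lambda_{t+1})c_t+\eta_2(\zeta_t+d_t)^2/2$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so (1) gives $|c_{t+1}-c_t|\le h^2\alpha B$. Summation by parts then yields
$$\sum(\lambda_t-\lambda_{t+1})c_t\le\bar\lambda h+\bar\lambda Th^2\alpha B.$$
Since $|d_t|\le\min\{\beta,2h\}$, we also have $\mathbb E(\zeta_t+d_t)^2\le h^2/N+2h\beta$.

In both cases, because $\lambda_t$ is $\mathcal F_t$-measurable,
$$
\mathbb E\sum(\lambda_t-\lambda)c_t\lesssim\frac1{\eta_2}+T\Big(\eta+\frac{\eta_2}N+\beta\Big). \tag{6}
$$

**We now bound the optimality gap and the constraint violation.** Feasibility of $\pi^\star$ gives $V_{f_t}^{\pi^\star}(\rho)-V_t(\rho)\ge V^\star-V_r^{\pi_t}(\rho)-\lambda_tc_t$. Adding (5) and (6),
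$$
\mathbb E\sum\big(V^\star-V_r^{\pi_t}(\rho)-\lambda c_t\big)\lesssim T(\iota\mathcal R+\beta).
$$
The choice $\lambda=0$ bounds the gap. For $\lambda=\bar\lambda$, Assumption 2.2 shows that the left side is at least $(\bar\lambda-\lambda^\star)\,\mathbb E\sum(-c_t)$. Since $\bar\lambda-\lambda^\star\ge1$, this bounds the violation. ∎

## D Proofs of Theorems 4.1 and 4.2

In this appendix $b=1/64$, $W_t=\sum_{k<t}\nu_k$ and $a_0=\alpha^{-1}\log(512/b)$. Note that $X_t\le-a_0$ implies $p_t\le b/512$.

The following lemma shows that a walk which is kept from going far into the unsafe side must often be on the safe side.

**Lemma D.1.** Given $K\ge\varsigma$, put $m=\lceil16K^2/\varsigma^2\rceil$ and $v=K/(2m)$, so that
$$\frac{\varsigma^2}{34K}\le v\le\frac{\varsigma^2}{32K}.$$
On $\mathcal M_v$, fix $t$ and put $u=(t-m)_+$. Suppose that, with probability at least $31/32$,
$$X_u\ge-K\quad\text{and}\quad X_{k+1}\ge X_k-2v+\nu_k\ \text{ for }u\le k<t.$$
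Then $\mathbb Ep_t\ge2b$, and the expected optimality gap of $\pi_t$ is at least $v/64$.

*Proof.* For $t=0$ we have $p_0=1/2$, so let $t\ge1$. By Lemma B.4(a), the assumed event and the event $W_t-W_u\ge\varsigma\sqrt{t-u}/2$ hold together with probability at least $3/32-1/32=1/16$. We claim that then $X_t\ge0$.

- If $t\ge m$, then $X_t\ge-K-2vm+\varsigma\sqrt m/2\ge0$.
- If $t<m$, then $X_u=X_0=0$ and $2vt=Kt/m\le\varsigma\sqrt t/4$, so again $X_t\ge0$.

Thus $\mathbb Ep_t\ge1/32=2b$, and (2) gives the gap. ∎

**Proof of Theorem 4.1.** Set
$$
J=\big\lceil(\varsigma/\eta_2)^{2/3}\big\rceil,\qquad\mu=\frac{b\eta_2J}4,\qquad K=a_0+4\mu J+\frac{5\varsigma^2}\mu.
$$
Then $K\ge4\mu+5\varsigma^2/\mu\ge\varsigma$ and $\eta_2J\le2$. Take $v$ from Lemma D.1, so that $v\le\mu/160$.

Since $\eta_2\le N^{-1/2}$, we have $J\asymp(\varsigma/\eta_2)^{2/3}$. Hence $\mu\asymp(\eta_2/N)^{1/3}$ and $\mu J\asymp\varsigma^2/\mu$. It follows that $v\asymp\varsigma^2/K\asymp\Delta$.

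*Step 1: Finite panels.* In each iteration, $5N$ panel estimates enter the updates of $X$ and $\lambda$. Let $\mathcal G$ be the event that, in all iterations before $T$, each of them has error at most $bv/(2(1+\bar\lambda))$. Hoeffding's inequality and the assumption on $M$ give $\mathbb P(\mathcal G)\ge63/64$. On $\mathcal G$,
$$
X_{k+1}\ge X_k+\lambda_k-2v+\nu_k\qquad(k<T). \tag{7}
$$

*Step 2: The multiplier reacts to unsafe policies.* Use i.i.d. uniform variables $U_{k,n}$ to generate the first action of the trajectory from $\rho$ in round $n$ of iteration $k$. That action is safe exactly when $U_{k,n}\le p_k$.

Let $Y_k$ be the fraction of rounds with $U_{k,n}\le b/512$. The $Y_k$ are i.i.d. with mean $b/512$. On $\mathcal G$, if $X_k\le-a_0$ then $\hat c_k\le Y_k-b/2$.

Consequently, if $X_i\le-a_0$ for all $k-J\le i<k$, then
$$
\lambda_k\ge\eta_2\Big(\frac{bJ}2-\sum_{i=k-J}^{k-1}Y_i\Big). \tag{8}
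$$
This follows by induction along the $J$ steps, starting from $\lambda_{k-J}\ge0$. The upper projection does not interfere, because each partial lower bound is at most $\eta_2bJ/2\le\bar\lambda$.

*Step 3: A lower tail bound.* Fix $u\le T$. Consider the two statements
$$
\sum_{i=u-n}^{u-1}Y_i\le\frac{bn}4,\qquad W_u-W_{u-n}\ge-\frac{\mu n}2-\frac{5\varsigma^2}\mu\qquad\text{for all }1\le n\le u. \tag{9}
$$
Apply Lemma B.4(c) and (b) to the i.i.d. sequences read backward from the deterministic time $u$. The statements fail with probabilities at most $1/128$ and $e^{-5}<1/128$.

Assume $\mathcal G$ and (9). We show that $X_u\ge-K$. This is clear if $X_u>-a_0$. Otherwise, let $u-n$ be the last time before $u$ with $X>-a_0$. It exists because $X_0=0$.

Inequality (8) applies for $u-n+J+1\le k\le u-1$, and the other multipliers are nonnegative. Each $Y_i$ occurs in at most $J$ of these inequalities. Therefore
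$$
\sum_{k=u-n}^{u-1}\lambda_k\ge\eta_2J\Big(\frac b2(n-J-1)-\frac{bn}4\Big)\ge\mu n-4\mu J.
$$
Summing (7) gives
$$
X_u\ge-a_0+\mu n-4\mu J-2vn-\frac{\mu n}2-\frac{5\varsigma^2}\mu\ge-K.
$$
The total failure probability is at most $1/64+2/128=1/32$. By (7) and $\lambda_k\ge0$, Lemma D.1 applies to every $t\le T$. ∎

**Proof of Theorem 4.2.** Put $K=a_0+4\varsigma\sqrt w$ and take $v$ from Lemma D.1. Then $vw\le\varsigma\sqrt w$ and $v\asymp\min\{\eta_1/N,(Nw)^{-1/2}\}$. By (3) and $\lambda_k\ge0$, we always have $X_{k+1}\ge X_k-v+\nu_k$.

Let $u$ be large. With probability at least $63/64$, some $0\le n<w$ has $p_{u-n}\ge b/2$, and hence $X_{u-n}>-a_0$.

Apply Lemma B.4(b) with $\mu=3\varsigma/\sqrt w$ and $z=3\varsigma\sqrt w/2$. Except with probability $e^{-9/2}<1/64$, we have $W_u-W_{u-n}\ge-3\varsigma\sqrt w$ for all $n\le w$.

On both events, $X_u\ge-a_0-vw-3\varsigma\sqrt w\ge-K$. So Lemma D.1 applies to every large $t$. ∎

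## E Proof of Theorem 4.3

It suffices to treat the terms of $\mathcal R$ one at a time. Unless stated otherwise, $\omega=0$, $q=1$ and $q'=0$.

**The term $1/(\eta_1T)$.** Take $p^\star=0$ and $v=\min\{1,1/(\alpha T)\}$. Then $\hat c_t\ge0$, so $\lambda_t=0$ and $X_t=-vt$. Thus $p_t\ge1/4$ for $t<T$, and the average gap is at least $v/4$.

**The term $1/(\eta_2T)$.** Take $p^\star=3/4$ and $v=1$. For $t\le1/\eta_2$ we have $\lambda_t\le\eta_2t\le1$, so $X_t\le0$ and $p_t\le1/2$. Each of the first $\min\{T,\lceil1/\eta_2\rceil\}$ iterates violates the constraint by at least $1/4$.

**The term $\eta_2/N$.** For $N<\infty$, take $q=1/(8\sqrt N)$, $q'=1/2-q$, $p^\star=1/64$ and $v=\eta_2q/64$.

Let $I_t$ indicate that at most a fraction $1/2-2q$ of the trajectories from $\rho$ in iteration $t$ start outside $\bot$. The $I_t$ are i.i.d., with mean at least $3/32$ by Lemma B.4(a). If $I_t=1$, then $\hat c_t\le-q$ whatever the policy is, and so $\lambda_{t+1}\ge\eta_2q$. Hence
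$$X_t\ge\eta_2q\Big(\sum_{k=0}^{t-2}I_k-\frac t{64}\Big).$$

For $t\ge2$, the average of $I_0,\dots,I_{t-2}$ lies in $[0,1]$ and has mean at least $3/32$. It is therefore at least $1/32$ with probability at least $1/16$, and then $X_t\ge0$.

So $\mathbb Ep_t\ge1/32$ for $t\ge2$, while $p_0=1/2$. By (2), the average gap is at least $qv/64\asymp\eta_2/N$.

**The term $\Delta$.** If $\eta_2\le N^{-1/2}$, use Theorem 4.1. Otherwise $\Delta\le\eta$, which is the next case.

**The term $\eta$.** Let $C_0$ be a large absolute constant, chosen last. We may assume
$$
\eta^2T\ge C_0,\qquad N\ge C_0\frac{\eta_2}\eta\log(2T). \tag{10}
$$
Indeed, if the first condition fails then $\eta\le C_0\min\{1,1/(\eta T)\}$. If the second fails then $\eta\le C_0\log(2T)\,\eta_2/N$. In either case an earlier instance suffices.

### Case 1: $\alpha\eta_2\ge1000$

Take $p^\star=1/4$ and $v=\eta_2/50$, and put $x_t=X_t/v$ and $y_t=\lambda_t/v$. Let $\hat p_t=\hat c_t+1/4$. As long as the upper projection is inactive,
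$$x_{t+1}=x_t+y_t-1,\qquad y_{t+1}=\big[y_t+50(\tfrac14-\hat p_t)\big]_+.$$

By (10) and Hoeffding's inequality, with probability at least $0.9$ we have $|\hat p_t-p_t|\le0.01$ for all $t<T$. Assume this event. Since $\alpha v\ge20$, we have $p_t\ge0.99$ when $x_t>1/4$, and $p_t\le0.01$ when $x_t<-1/4$.

Call $t$ a *renewal time* if $y_t=0$ and $x_t\in(-3/4,1/4]$. Time $0$ is one. After a renewal time $t$ we have $x_{t+1}\le-3/4$. It follows that $y_{t+2}\ge11.5$ and $x_{t+3}>7.75$. Up to time $t+3$ we have $y\le37.5<\bar\lambda/v$, so the upper projection is inactive.

Since $x$ falls by at most one per step, it exceeds $1/4$ at the eight times $t+3,\dots,t+10$. While $x>1/4$, the variable $y$ falls by at least $36.5$ per step until it reaches zero, and then stays there. So the first time after $t+3$ with $x\le1/4$ is again a renewal time.

Each cycle thus consists of three steps followed by at least eight steps with $p\ge0.99$. Since $T\ge C_0$, at least $T/2$ steps have $p_t\ge0.99$. The expected average of $p_t$ is at least $0.44$, and the average gap is at least $0.19v\gtrsim\eta$.

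### Case 2: $\alpha\eta_2<1000$

Let $\delta$ be a small absolute constant. Take $p^\star=1/2$ and
$$
q=\frac{\delta^2}{250},\qquad v=\delta\min\Big\{1,\sqrt{\frac{q\eta_2}\alpha}\Big\},\qquad\varepsilon=\frac{\sqrt{q\alpha\eta_2}}2,\qquad\kappa=\frac{\alpha v}{2\varepsilon}.
$$
Then $\varepsilon\le\delta$, $\kappa\le\delta$ and $\alpha v^2\ge q\delta^2\eta$.

Put $x_t=\varepsilon X_t/v$, $z_t=\lambda_t/v-1$, $e_t=-\eta_2\zeta_t/v$ and $\psi(x)=\tanh(\kappa x)/\kappa$. Then $p_t-1/2=\kappa\psi(x_t)/2$. As long as the upper projection is inactive, the dynamics are
$$
x_{t+1}=x_t+\varepsilon z_t,\qquad z_{t+1}=z_t-\varepsilon\psi(x_t)+e_t+j_t,\qquad(x_0,z_0)=(0,-1). \tag{11}
$$
Here $j_t\ge0$ is the correction made by the projection at zero. It is positive only if $z_{t+1}=-1$.

Write $\mathbf y_t=(x_t,z_t)$ and $e'_t=(z_t-\varepsilon\psi(x_t))\,e_t\,\mathbf 1\{\|\mathbf y_t\|_2\le3\}$. Let $\mathcal E$ be the event that
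$$
\Big|\sum_{k=u}^{t-1}e_k\Big|\le\delta\varepsilon\sqrt{t-u}\quad\text{and}\quad\Big|\sum_{k=u}^{t-1}e'_k\Big|\le\delta\varepsilon\sqrt{t-u}\qquad\text{for all }u<t\le T.
$$
Both sequences are conditionally centered and sub-Gaussian, with variance proxy at most
$$\frac{4\eta_2^2}{Nv^2}\le\frac{16\,\varepsilon^2\eta_2}{q^2\delta^2N\eta}.$$
By (10) and a union bound, $\mathbb P(\mathcal E^c)\le1/T$ once $C_0$ is large in terms of $\delta$. We work on $\mathcal E$.

*Step 1: The iterates stay bounded.* Let $F_s$ be the flow of $\dot x=z$, $\dot z=-x$ on the half-plane $z\ge-1$, with normal reflection at its boundary. A point rotates at unit angular speed until it meets the boundary with $x>0$. It then slides at unit speed to $(0,-1)$ and follows the unit circle.

The flow does not increase distances, because the vector field is skew-symmetric and reflection in a convex set is monotone. It fixes the origin. For $s\ge9>2\pi+2$, it maps every point of norm at most $2$ to a point of norm at most $1$.

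For $\|(x,z)\|_2\le3$, freezing the vector field over a time interval of length $\varepsilon$ gives
$$F_\varepsilon(x,z)=\big(x+\varepsilon z,\ \max\{-1,z-\varepsilon x\}\big)+O(\varepsilon^2).$$
Also $|\psi(x)-x|\le9\delta^2$ for $|x|\le3$, and $|e_t|\le\delta\varepsilon$. Thus, whenever $\|\mathbf y_t\|_2\le3$, the upper projection is inactive and
$$\|\mathbf y_{t+1}-F_\varepsilon(\mathbf y_t)\|_2\le C_1\delta\varepsilon,$$
where $C_1$ is an absolute constant.

Choose $\delta\le1/(10C_1)$. Over a block of $\lceil9/\varepsilon\rceil$ steps, the iterates then stay within distance $1$ of the flow. A block that starts with norm at most $2$ has norm at most $3$ throughout and at most $2$ at its end. By induction, $\|\mathbf y_t\|_2\le3$ for all $t\le T$.

*Step 2: The oscillation does not die out.* Let $\Phi(x)=\kappa^{-2}\log\cosh(\kappa x)$ and $E_t=\Phi(x_t)+z_t^2/2$. We have $\Phi'=\psi$. For small $\delta$ and $|x|\le3$, we also have $\Phi''(x)\ge1/2$ and $\Phi(x)\le x^2/2\le\psi(x)^2$.

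The projection lowers $z^2/2$ by $j_t+j_t^2/2\le2j_t$, because $j_t\le4\delta$. Expanding (11), the terms $\pm\varepsilon z_t\psi(x_t)$ cancel, and
$$
E_{t+1}\ge E_t+\varepsilon^2\Big(\frac{z_t^2}4+\frac{\psi(x_t)^2}2\Big)+e'_t-2j_t\ge\Big(1+\frac{\varepsilon^2}2\Big)E_t+e'_t-2j_t. \tag{12}
$$

We claim that $E_t\ge1/4$ for all $t\le T$. Otherwise, let $t$ be the first time this fails, and let $u<t$ be the last earlier time with $E_u\ge1/2$. Such a time exists because $E_0=1/2$.

Since $j_k>0$ forces $E_{k+1}\ge1/2$, we have $j_k=0$ for $u\le k<t$. Then (12) gives
$$E_t\ge\frac12+\frac{\varepsilon^2(t-u)}8-\delta\varepsilon\sqrt{t-u}\ge\frac12-2\delta^2>\frac14,$$
which is a contradiction.

*Step 3: The projection turns energy into excess safety.* Summing (12) and using $1/4\le E_t\le9/2$,
$$2\sum_{t<T}j_t\ge\frac{\varepsilon^2T}8-\delta\varepsilon\sqrt T-4.$$
Summing the second equation of (11) then gives
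$$
\varepsilon\sum_{t<T}\psi(x_t)\ge\sum_{t<T}j_t-\delta\varepsilon\sqrt T-4\ge\frac{\varepsilon^2T}{16}-2\delta\varepsilon\sqrt T-6\ge\frac{\varepsilon^2T}{32}.
$$
The last inequality holds for large $C_0$, because $\varepsilon^2T\ge qC_0/4$ by (10).

By (2), the average gap on $\mathcal E$ is at least
$$\frac{qv\kappa\varepsilon}{64}=\frac{q\alpha v^2}{128}\ge\frac{q^2\delta^2\eta}{128}.$$
On $\mathcal E^c$ it is at least $-1$, and $\mathbb P(\mathcal E^c)\le1/T\le\eta/C_0$. For large $C_0$, the expected average gap is therefore $\gtrsim\eta$. This completes the proof. ∎
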